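\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Iterated debiased Wasserstein proximal operators: BQP-completeness under a positivity promise and an exponential quantum query speedup}
\author{Claude}
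\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the debiased regularized Wasserstein proximal operator of a potential energy on the torus $\T^d$. This is the JKO step with the Sinkhorn divergence in place of the squared Wasserstein distance. Hardion and Lavenant identified its small-step limit as a rotation of a Hilbert space, constrained by positivity. We compare finitely many proximal steps with the unconstrained rotation, with constants independent of $d$, and obtain a polynomial-time quantum algorithm for expectations under the iterates. The algorithm assumes small steps, an explicit band-limited potential and observable, and an initial density that is smooth at the regularization scale. It also needs the promise that the unconstrained equation has an approximate nonnegative solution. Under these assumptions, estimation to inverse polynomial accuracy is {\it BQP-complete}, even for a time-independent potential whose terms involve at most five coordinates each. When the initial density and the observable are black boxes, we give a class of inputs on which $\poly(d)$ quantum queries suffice and {\it every} classical algorithm needs $2^{\Omega(d)}$ queries. Without debiasing, classical Monte Carlo solves the same small-step task in polynomial time from samples of the initial density.
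\end{abstract}

\section{Introduction}

A Wasserstein proximal operator (WPO) moves a probability distribution one implicit step down an energy, with the length of the step measured by optimal transport. Its iterates form the JKO scheme \cite{JKO}, which underlies many methods for sampling, diffusion equations and mean-field control. In computations the transport cost is usually regularized by viscosity \cite{LLO} or by entropy \cite{Peyre}.

Jin, Liu and Yu \cite{JLY} recently proposed a quantum algorithm for the viscously regularized WPO of a potential energy $\int V\dd\rho$. It combines the Cole-Hopf transformation with Schr\"odingerization \cite{Schr}, and they report an exponential speedup over a classical solver that stores the whole grid. The quantum algorithms for entropic transport in \cite{vA,GN,LN,Aug} have cost polynomial in the number of support points. It is therefore natural to ask whether a regularized WPO can give an exponential advantage over {\it all} classical algorithms.

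For the operator of \cite{JLY} with small steps, and for the task of estimating expectations, the answer is no. That operator is a Markov kernel that can be sampled directly (Proposition~\ref{prop:classical}). It is also biased, since it diffuses the density even when $V=0$. The standard way to remove this bias is to use the Sinkhorn divergence \cite{Feydy}, and the resulting proximal scheme was introduced by Hardion and Lavenant \cite{HL}. We show that for this scheme the answer is yes.

Let $\rho_n$ be the $n$-th iterate of the debiased operator on $\T^d$. The task is to estimate $\int\varphi\dd\rho_n$ for an observable $\varphi$. Our results concern {\it $\varepsilon$-regular} data (Definition~\ref{def:regular}). This means that $V$ is band-limited, the steps are small, $\sqrt{\rho_0}$ is smooth at the regularization scale, and an associated linear equation has an approximate nonnegative solution.
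\begin{itemize}
\item First, for $\varepsilon$-regular data, a band-limited observable with normalized coefficients can be estimated to accuracy $\OO(\varepsilon)$ with
\[
(L/\varepsilon)^{1+o(1)}
\]
queries to an explicit block-encoding (Theorem~\ref{thm:alg}). Here $L=\max\{1,n|V|_1/(2\beta)\}$, where $\beta$ is the viscosity and $|V|_1$ is the $\ell^1$ norm of the Fourier coefficients of $V$.
\item Second, for explicit regular data and inverse polynomial accuracy, the problem is BQP-complete (Theorem~\ref{thm:bqp}). Thus polynomially many steps of one fixed proximal operator can carry out an arbitrary quantum computation.
\item Third, with black-box $\rho_0$ and $\varphi$, there is a class of regular data on which estimation to inverse polynomial accuracy takes $\poly(d)$ quantum time and more than $2^{d/10}$ classical queries (Theorem~\ref{thm:oracle}). This bound is unconditional.
\end{itemize}
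To our knowledge, these are the first BQP-completeness theorem and the first exponential query separation for a proximal scheme of optimal transport. The advantage concerns the regularized scheme itself. It does not speed up the unregularized gradient flow, which just transports particles along $-\nabla V$. The polynomials in our reduction have high degree, and we make no practical claim.

The closest earlier work is \cite{HL}. Using an embedding from \cite{LLMST}, it identifies the formal small-step limit of the scheme as a constrained rotation, proves that this flow is well posed, and proves convergence of the scheme on finite spaces. The change of variables and the skew-adjoint generator used below come from these two papers. We add two ingredients. One is an error bound for finitely many steps that does not depend on the dimension (Theorem~\ref{thm:compare}). The other is that commutators of the generators produce all local quantum gates (Lemma~\ref{lem:span}), and that these gates can be run while the density stays nonnegative. Earlier BQP-completeness results for classical dynamics include that for coupled oscillators \cite{Babbush}. Our proofs also use oscillatory controls \cite{KJ,SL}, a clock variable as in \cite{CJL}, lacunary sets \cite{Rudin}, and a variant of Gaussian Forrelation \cite{AA}.

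Section~\ref{sec:problem} defines the operator and its unitary form. Section~\ref{sec:quantum} gives the error bound and the quantum algorithm. Section~\ref{sec:hard} proves the hardness results, and Section~\ref{sec:conclusion} lists open questions.

\section{Problem description and algorithm overview}\label{sec:problem}

\subsection{The regularized WPO and its debiased version}

\paragraph{Notation.}
The torus $\T^d=(\mathbb{R}/2\pi\Z)^d$ carries normalized Lebesgue measure, and $\|\cdot\|_p$ is the $L^p$ norm. We write $e_m(x)=\e^{\ii m\cdot x}$ and $|F|_1=\sum_m|\hat F_m|$. For a viscosity $\beta$ and a time step $T$, put
\[
\sigma=\beta T\le 1,\qquad h=\frac1{2\beta},\qquad \eta=\e^{-hV},\qquad K=\e^{\sigma\Delta}.
\]
The operator $K$ has a strictly positive kernel $\mathsf p(x-y)$. For real measures $f,g$ let
\[
(f,g)_K=\langle f,Kg\rangle,\qquad \|f\|_K^2=\sum_k\e^{-\sigma|k|^2}|\hat f_k|^2,
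\]
where $\langle\cdot,\cdot\rangle$ pairs a measure with a function. We use the same norm for complex measures. Let $\mathcal H$ be the Hilbert space of Fourier series of finite $K$-norm, so that $K^{1/2}:\mathcal H\to L^2$ is an isometry. A real trigonometric polynomial is {\it band-limited} if its frequencies satisfy $\sigma|m|^2\le1$. The letter $C$ and the symbol $\OO$ refer to absolute constants.

\paragraph{The regularized WPO.}
For probability measures $\rho,q$ define
\[
\mathcal C(\rho,q)=\min_{\pi}\int\log\frac{\mathrm d\pi(x,y)}{\mathsf p(x-y)\,\mathrm d\rho(x)\,\mathrm dq(y)}\dd\pi(x,y),
\]
where $\pi$ ranges over the couplings of $\rho$ and $q$. Then $4\sigma\mathcal C$ is the entropic transport cost with regularization $4\sigma$. Its ground cost $-4\sigma\log\mathsf p$ is the periodic version of $|x-y|^2$, up to an additive constant. The operator of \cite{LLO,JLY} is
\begin{equation}\label{wprox}
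\operatorname{WProx}(\rho)=\arg\min_q\Big\{h\int V\dd q+\mathcal C(\rho,q)+\int q\log q\Big\}=\eta\,K\Big(\frac{\rho}{K\eta}\Big).
\end{equation}

\paragraph{Debiasing.}
The Sinkhorn divergence is $S(\rho,q)=4\sigma[\mathcal C(\rho,q)-\frac12\mathcal C(\rho,\rho)-\frac12\mathcal C(q,q)]$. The debiased operator minimizes $\int V\dd q+S(\rho,q)/(2T)$, that is,
\begin{equation}\label{dprox}
\operatorname{DProx}(\rho)=\arg\min_q\Big\{h\int V\dd q+\mathcal C(\rho,q)-\frac12\mathcal C(q,q)\Big\}.
\end{equation}
Starting from a probability density $\rho_0$, we set $\rho_{j+1}=\operatorname{DProx}(\rho_j)$.

\paragraph{Optimality conditions.}
We use the following facts from \cite{Feydy} and \cite[Section 2]{HL}. The optimal plan between $\rho$ and $q$ has the form $\mathsf p(x-y)\alpha(\mathrm dx)\alpha'(\mathrm dy)$, with $\alpha K\alpha'=\rho$ and $\alpha'K\alpha=q$. Every probability measure has a unique representation
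\begin{equation}\label{amp}
\rho=a\,Ka,\qquad a\ge0,\qquad \|a\|_K=1 .
\end{equation}
We call the measure $a$ the {\it amplitude} of $\rho$. A minimizer $q=a'Ka'$ of \eqref{dprox} exists. By \cite[Lemma 2.1]{HL}, the function $hV+\log Ka'-\log K\alpha$ equals its minimum everywhere on the support of $q$.

Rescale $(\alpha,\alpha')$ so that this minimum is zero. Then $\alpha'=\eta a'$, and
\begin{equation}\label{kkt}
\alpha=\frac{\rho}{K(\eta a')},\qquad Ka'\ge\eta K\alpha,\quad\text{with equality on }\operatorname{supp}a'.
\end{equation}
The minimizer is unique. Indeed, if $a''$ is the amplitude of another one, Jensen's inequality and \eqref{kkt} give $\int\log\frac{K(\eta a'')}{K(\eta a')}\dd\rho\le\log(a',a'')_K$. Adding the same inequality with the roles exchanged yields $(a',a'')_K\ge1$, so $a'=a''$.

\subsection{The unitary form via a Cole-Hopf type transformation}

Let $a_j$ be the amplitude of $\rho_j$. If the inequality in \eqref{kkt} is treated as an equality, a formal expansion in $h$ suggests that $a_j\approx w_{jh}$, where
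\begin{equation}\label{linear}
\dot w=H_Vw,\qquad H_V=V-K^{-1}VK .
\end{equation}
This is the rotation found in \cite{HL}. In the variable $\phi=K^{1/2}w$ it becomes $\dot\phi=A_V\phi$, with
\begin{equation}\label{AV}
A_Ve_k=-2\sum_m\hat V_m\sinh(X_{k,m})\,e_{k+m},\qquad X_{k,m}=\sigma\,m\cdot(k+m/2).
\end{equation}
Since $X_{k+m,-m}=-X_{k,m}$, the matrix $A_V$ is skew-Hermitian for real $V$. So the equation is already of Schr\"odinger type, and no dilation is needed. However, \eqref{linear} need not preserve positivity, which is why we need a promise. Set
\[
\theta=h|V|_1,\qquad t=nh,\qquad L=\max\{1,n\theta\}.
\]

\begin{definition}\label{def:regular}
Let $0<\varepsilon\le1$. The data $(V,\rho_0,\sigma,h,n)$ are $\varepsilon$-regular if $V$ is band-limited and the following conditions hold.
\begin{enumerate}
\item[(A1)] Small steps: $L\theta^{1/4}\le\varepsilon^2$.
\item[(A2)] Smooth initial density: $\|(I-K)\sqrt{\rho_0}\|_2\le\varepsilon$.
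\item[(A3)] Positivity: there is a curve $(w_s)_{0\le s\le t}$ of nonnegative measures, Lipschitz in $\mathcal H$, with
\[
\|w_0-\sqrt{\rho_0}\|_K\le\varepsilon,\qquad \int_0^t\|\dot w_s-H_Vw_s\|_K\dd s\le\varepsilon^2 .
\]
\end{enumerate}
\end{definition}

\begin{remark}
The algorithm is not given the curve $w$. We assume no smoothness of $\rho_1,\dots,\rho_n$, which may be singular measures. As $\sigma\to0$, the operator $A_V/(2\sigma)$ formally tends to $\nabla V\cdot\nabla+\frac12\Delta V$. This is the Koopman-von Neumann generator \cite{Joseph} of $\dot x=-\nabla V$, whose flow always preserves positivity.
\end{remark}

\section{Quantum algorithm for the debiased WPO}\label{sec:quantum}

\subsection{Dimension-free estimates}

The operator $H_V$ is in general unbounded on $\mathcal H$, but positivity of the heat kernel controls it on measures. Let $K_+=\eta K\eta^{-1}$, let $K_-=\eta^{-1}K\eta$ be its transpose, and put
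\[
E(f,g)=\langle f,(K_+-K)g\rangle .
\]
We call a real measure $f$ {\it tame} if its total variation measure satisfies $\||f|\|_K\le C$.

\begin{lemma}\label{lem:est}
For every complex measure $g$ and every $m\in\Z^d$,
\begin{gather}
\|e_mg\|_K\le\||g|\|_K,\qquad \|e_mg\|_K^2\le\e^{\sigma|m|^2}\|g\|_K\,\||g|\|_K,\label{mod1}\\
\|K^{-1}e_mKg\|_K=\e^{\sigma|m|^2}\|e_{-m}g\|_K.\label{mod2}
\end{gather}
If $V$ is band-limited, $\theta\le1$, and $f,g$ are tame, then $(f,H_Vg)_K=-(H_Vf,g)_K$ and
\begin{gather}
\|H_Vg\|_K\le C|V|_1,\qquad |E(f,g)-h(f,H_Vg)_K|\le C\theta^2,\label{E1}\\
|E(f,g)|+|E(g,f)|\le C\big(\theta\|f\|_K\|g\|_K^{1/2}+\theta^3\big),\label{E2}\\
|E(f,g)+E(g,f)|\le C\big(\theta^2\|f\|_K+\theta^3\big).\label{E3}
\end{gather}
\end{lemma}

\begin{proof}
The first bound in \eqref{mod1} holds because $\mathsf p\ge0$. The identity $|k+m|^2=\frac12|k|^2+\frac12|k+2m|^2-|m|^2$ and Cauchy-Schwarz give $\|e_mg\|_K^2\le\e^{\sigma|m|^2}\|g\|_K\|e_{2m}g\|_K$, which proves the second. Equation \eqref{mod2} follows from $|k+m|^2-2|k|^2=2|m|^2-|k-m|^2$.

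For $i=1,2$ define
\[
E_i(f,g)=h^i\iint\mathsf p(x-y)\,(V(y)-V(x))^i\,f(\mathrm dx)\,g(\mathrm dy).
\]
The form $E_1$ is antisymmetric and equals $h(f,H_Vg)_K$, while $E_2$ is symmetric. A pointwise Taylor expansion of the kernel of $K_+$ gives $E=E_1+\frac12E_2+\OO(\theta^3)$ and $E_2=\OO(\theta^2)$ on tame measures.

Each $E_i$ is a combination of the forms $\langle f,e_mKe_{m'}g\rangle$ with $|m|+|m'|\le2\sigma^{-1/2}$. The absolute values of the coefficients sum to at most $(2\theta)^i$. By \eqref{mod1} and \eqref{mod2}, $\|K^{-1}e_mKe_{m'}g\|_K\le C\|g\|_K^{1/2}$. This bounds $H_Vg$ and gives $|E_i(f,g)|\le C\theta^i\|f\|_K\|g\|_K^{1/2}$. The remaining claims follow from the symmetries of $E_1$ and $E_2$.
\end{proof}

The next lemma allows the algorithm to start from $\sqrt{\rho_0}$, without solving \eqref{amp}.

\begin{lemma}\label{lem:sqrt}
If a probability density $\rho$ has amplitude $a$, then $\|a-\sqrt\rho\|_K\le\|(I-K)\sqrt\rho\|_2$.
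\end{lemma}

\begin{proof}
Let $u=\sqrt\rho$, $b=u/Ka$ and $\bar b=\min\{b,3\}$, so that $a=bu$. All integrals are over $\{u>0\}$. We have both $(u,a)_K=\int u^2/b$ and $(u,a)_K\ge\int\bar b\,uKu$. Hence
\[
\|a-u\|_K^2=\int u^2+\int uKu-2(u,a)_K\le\int u^2\Big(2-\frac1b-\bar b\Big)+\int(\bar b-1)u\,(u-Ku).
\]
Now $\bar b+1/b-2\ge(\bar b-1)^2/4$. With $Y=\|(\bar b-1)u\|_2$, the right-hand side is therefore at most $-Y^2/4+Y\|u-Ku\|_2\le\|u-Ku\|_2^2$.
\end{proof}

\subsection{Comparison of the proximal steps with the linear equation}

\begin{theorem}[Dimension-free comparison]\label{thm:compare}
If the data are $\varepsilon$-regular and $w$ is any curve as in (A3), then $\|a_n-w_t\|_K\le C\varepsilon$.
\end{theorem}

\begin{proof}
We omit the subscripts $K$ and $V$. Note that $\theta\le1$ by (A1). Let $\alpha_j$ be the measure in \eqref{kkt} for the step from $\rho_j$ to $\rho_{j+1}$, and put $\tilde a_j=\eta\alpha_j$. Then \eqref{kkt} reads
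\[
\tilde a_j=a_j\frac{Ka_j}{K_-a_{j+1}},\qquad P_j:=Ka_{j+1}-K_+\tilde a_j\ge0,\qquad P_j=0\ \text{ on }\operatorname{supp}a_{j+1}.
\]
Split the increment as $a_{j+1}-a_j=\xi_j-v_j$, where $\xi_j=a_{j+1}-\tilde a_j$ and $v_j=a_j-\tilde a_j$. For every real measure $f$,
\begin{equation}\label{id}
(f,\xi_j)=E(f,\tilde a_j)+\langle f,P_j\rangle .
\end{equation}
The measure $v_j$ has the sign of $K_-a_{j+1}-Ka_j$. Thus $\langle v_j,K_-a_{j+1}-Ka_j\rangle\ge0$, which is the inequality
\begin{equation}\label{sign}
\|v_j\|^2\le(v_j,\xi_j)+E(a_{j+1},v_j).
\end{equation}

\textbf{Size of one step.}
From $P_j\ge0$ we get $K\tilde a_j\le\e^{2\theta}Ka_{j+1}$, and so $\|\tilde a_j\|\le\e^{2\theta}$. Hence $a_j$, $\tilde a_j$ and their differences are tame. Since $\langle\xi_j,P_j\rangle=-\langle\tilde a_j,P_j\rangle\le0$, identity \eqref{id} gives
\begin{equation}\label{xi}
\|\xi_j\|^2\le E(\xi_j,\tilde a_j).
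\end{equation}
By \eqref{E2}, this implies $\|\xi_j\|\le C\theta$. Then \eqref{sign} and \eqref{E2} give $\|v_j\|\le C\theta$.

\textbf{The measures $v_j$ are smaller on average.}
Let $j\ge1$. The function $P_{j-1}$ vanishes on the supports of $\tilde a_j$ and $v_j$. So \eqref{id} for step $j-1$ yields
\begin{equation}\label{prev}
(\xi_j,\xi_{j-1})\ge E(\xi_j,\tilde a_{j-1}),\qquad (v_j,\xi_{j-1})=E(v_j,\tilde a_{j-1}).
\end{equation}
Subtract the first relation from \eqref{xi}, and use $\|\tilde a_j-\tilde a_{j-1}\|\le C\theta$ and \eqref{E2}:
\[
\|\xi_j\|^2-\|\xi_{j-1}\|^2+\|\xi_j-\xi_{j-1}\|^2=2(\xi_j,\xi_j-\xi_{j-1})\le2E(\xi_j,\tilde a_j-\tilde a_{j-1})\le C\theta^{5/2}.
\]
Summing over $j$ gives $\sum_j\|\xi_j-\xi_{j-1}\|^2\le C(\theta^2+n\theta^{5/2})$. Next, \eqref{sign} and the second relation in \eqref{prev} give
\[
\|v_j\|^2\le(v_j,\xi_j-\xi_{j-1})+E(v_j,\tilde a_{j-1}-a_{j+1})+\big[E(v_j,a_{j+1})+E(a_{j+1},v_j)\big].
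\]
The last two terms are $\OO(\theta^{5/2})$ by \eqref{E2} and \eqref{E3}. Hence $\|v_j\|^2\le\|\xi_j-\xi_{j-1}\|^2+C\theta^{5/2}$, and Cauchy-Schwarz gives
\begin{equation}\label{sumv}
\sum_{j<n}\|v_j\|\le C\big(n^{1/2}\theta+n\theta^{5/4}\big)\le CL\theta^{1/4}\le C\varepsilon^2 .
\end{equation}

\textbf{Comparison with $w$.}
Since $(w_s,Hw_s)=0$, condition (A3) gives $\big|\|w_s\|-\|w_0\|\big|\le\varepsilon^2$, and the $w_s$ are tame. Let $R_j$ be the integral of $\|\dot w_s-Hw_s\|$ over $[jh,(j+1)h]$. On this interval $\|w_s-w_{jh}\|\le C\theta+R_j$. By antisymmetry and \eqref{E1},
\[
(a_{j+1},w_{(j+1)h}-w_{jh})\ge-h(Ha_{j+1},w_{jh})-C(\theta^2+R_j).
\]
Since $w_{jh}\ge0$ and $P_j\ge0$, relations \eqref{id} and \eqref{E1} give
\[
(a_{j+1}-a_j,w_{jh})\ge h(H\tilde a_j,w_{jh})-C(\theta^2+\|v_j\|).
\]
The two main terms add up to $h(\xi_j,Hw_{jh})=\OO(\theta^2)$. Summing over $j$ and using \eqref{sumv}, we obtain $(a_n,w_t)\ge(a_0,w_0)-C\varepsilon^2$. As $\|a_n\|=\|a_0\|=1$, it follows that
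\[
\|a_n-w_t\|^2\le\|a_0-w_0\|^2+C\varepsilon^2 .
\]
Finally, $\|a_0-w_0\|\le2\varepsilon$ by Lemma~\ref{lem:sqrt}, (A2) and (A3).
\end{proof}

\subsection{The algorithm and its complexity}

We identify a function with its vector of Fourier coefficients. The inputs are as follows.
\begin{itemize}
\item A unitary $U_{\rho_0}$ prepares a state within $\varepsilon$ of $\sqrt{\rho_0}$, with frequencies $|k|_\infty\le N_x$.
\item The potential $V$ and a band-limited observable $\varphi$ with $|\varphi|_1\le1$ are given as lists of at most $N_F$ Fourier coefficients.
\end{itemize}

\begin{theorem}[Quantum algorithm]\label{thm:alg}
Let the data be $\varepsilon$-regular, and put $\Lambda=\exp\big(C\sqrt{\log(2L/\varepsilon)}\big)$. A state within $C\varepsilon$ of $K^{1/2}a_n$ can be prepared with one call to $U_{\rho_0}$ and $\OO(L\Lambda)$ calls to a block-encoding. Each of the latter costs $\poly(N_F,d,\log(2N_xL/(\sigma\varepsilon)))$ gates. With $\OO(\Lambda/\varepsilon)$ uses of this circuit and its inverse, one can estimate $\int\varphi\dd\rho_n$ to within $C\varepsilon$, with probability at least $2/3$.
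\end{theorem}

\begin{proof}
\textbf{Step 1: Truncation.}
Let $w\ge0$ be tame, $\phi=K^{1/2}w$, and $\sigma|m|^2\le1$. For $j\in\Z$, completing the square and using \eqref{mod1} gives
\begin{equation}\label{moment}
\sum_k\e^{2jX_{k,m}}|\hat\phi_k|^2=\e^{\sigma|m|^2(j^2+j)}\|e_{-jm}w\|_K^2\le C\e^{j^2+|j|}.
\end{equation}
Taking $j=\pm\lambda$ for a positive integer $\lambda$, we find
\begin{equation}\label{tail}
\sum_{k:\,|X_{k,m}|>\lambda}\e^{2|X_{k,m}|}|\hat\phi_k|^2\le C\e^{-\lambda^2+3\lambda}.
\end{equation}
Let $A^\lambda$ be the matrix \eqref{AV} with the entries having $|X_{k,m}|>\lambda$ deleted. It is bounded and skew-Hermitian. By \eqref{tail}, some $\lambda=\OO(\sqrt{\log(2L/\varepsilon)})$ gives $t\|(A_V-A^\lambda)K^{1/2}w_s\|_2\le\varepsilon$ for all $s$.

The input state is within $3\varepsilon$ of $K^{1/2}w_0$, by (A2), (A3) and $0\le I-K^{1/2}\le I-K$. By Duhamel's formula, $\e^{tA^\lambda}$ maps it to within $C\varepsilon$ of $K^{1/2}w_t$. By Theorem~\ref{thm:compare}, the result is within $C\varepsilon$ of $\phi_n:=K^{1/2}a_n$.

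\textbf{Step 2: Simulation.}
Restrict $A^\lambda$ to the box $|k|_\infty\le N_x+q\sigma^{-1/2}$, where $q=C(L\e^\lambda+\log(2/\varepsilon))$. The first $q$ Taylor terms of $\e^{tA^\lambda}$ on the input are unchanged, so the error is $\OO(\varepsilon)$. The restricted matrix is a combination of at most $N_F$ weighted shifts with computable weights. It therefore has a block-encoding with normalization $|V|_1\e^\lambda$ and the stated gate cost. Hamiltonian simulation \cite{GSLW} uses it $\OO(L\e^\lambda+\log(2/\varepsilon))$ times.

\textbf{Step 3: Readout.}
Symmetrizing $\int\varphi\dd\rho_n=\langle a_n,\varphi Ka_n\rangle$ shows that it is the expectation in the state $\phi_n$ of the matrix
\[
Oe_k=\sum_m\hat\varphi_m\cosh(X_{k,m})\,e_{k+m}.
\]
Truncate $O$ as in Step 1, at a level $\lambda'=\OO(\sqrt{\log(2/\varepsilon)})$. By \eqref{tail}, this changes the expectation by $\OO(\varepsilon)$. The truncated matrix $O'$ has $\|O'\|\le\e^{\lambda'}$, and $\|O'\phi_n\|_2\le C$ by \eqref{moment}. Replacing $\phi_n$ by the prepared state thus costs $\OO(\varepsilon+\e^{\lambda'}\varepsilon^2)=\OO(\varepsilon)$. A Hadamard test with amplitude estimation \cite{BHMT} finishes with $\OO(\e^{\lambda'}/\varepsilon)$ repetitions.
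\end{proof}

\paragraph{Classical computational cost without debiasing.}
The following consequence of the kernel formula of \cite{LLO} shows why the results of the next section need the debiased operator.

\begin{proposition}\label{prop:classical}
Let $\|\varphi\|_\infty\le1$. Given samples of $\rho_0$, a classical algorithm estimates the mean of $\varphi$ under $\operatorname{WProx}^n(\rho_0)$ to within $\varepsilon$, with probability at least $2/3$, using $\OO(n\e^{2\theta}/\varepsilon^2)$ expected evaluations of $V$ and $\varphi$.
\end{proposition}

\begin{proof}
By \eqref{wprox}, one step is the Markov kernel proportional to $\mathsf p(x-y)\eta(y)$. To sample it, propose $y$ from $\mathsf p(x-\cdot)$ and accept with probability $\e^{-hV(y)-\theta}\in[\e^{-2\theta},1]$. Then average $\varphi$ over $\OO(\varepsilon^{-2})$ trajectories.
\end{proof}

\section{BQP-completeness and the classical lower bound}\label{sec:hard}

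\subsection{Quantum gates from commutators}

Write $A_m=A_{e_m}$ and $\ell=m+m'$. Formula \eqref{AV} and the identity $2\sinh x\sinh y=\cosh(x+y)-\cosh(x-y)$ give
\begin{equation}\label{bracket}
[A_m,A_{m'}]e_k=-4\sinh(\sigma\,m\cdot m')\,\sinh\big(\sigma(m-m')\cdot(k+\ell/2)\big)\,e_{k+\ell}.
\end{equation}
To leading order in $\sigma$ the coefficient is affine in $k$, as it is for a commutator of vector fields. For $\sigma>0$ it is not affine, and this allows interpolation. Let $\mathcal B=\{-1,0,1\}^4$. An operator is {\it real} if it commutes with complex conjugation of functions.

\begin{lemma}\label{lem:span}
Let $\sigma\le1/2$. Let $G$ be a real skew-Hermitian operator on $L^2(\T^4)$, with $\|G\|\le\pi$, whose Fourier matrix is supported in $\mathcal B\times\mathcal B$. Then there are at most $C$ pairs of real trigonometric polynomials $(U_\alpha,U'_\alpha)$, of degree at most $C$ and with coefficients of size at most $\sigma^{-C}$, such that
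\[
\sum_\alpha[A_{U_\alpha},A_{U'_\alpha}]\,e_k=Ge_k\qquad\text{for all }k\in\mathcal B .
\]
\end{lemma}

\begin{proof}
Fix $\ell\in\mathcal B-\mathcal B$, and let $\Gamma=(\mathcal B+\ell/2)\cup(\mathcal B-\ell/2)$. Since $G$ is real and skew-Hermitian, $G_{k',k}=-G_{-k,-k'}$. So the function $g(\kappa)=G_{\kappa+\ell/2,\,\kappa-\ell/2}$ is odd on $\Gamma$.

Choose $\nu\in\ell+2\Z^4$ with $|\ell|<|\nu|\le C$ such that $\kappa\mapsto\nu\cdot\kappa$ is injective on $\Gamma$. The nodes $\sinh(\sigma\nu\cdot\kappa)$ are bounded, symmetric about zero, and at least $\sigma$ apart. The Lagrange polynomial taking the values $g(\kappa)$ at these nodes is therefore odd, with coefficients at most $\sigma^{-C}$. The function $\sinh((2j-1)y)$ is an odd polynomial of degree $2j-1$ in $\sinh y$. Hence
\[
g(\kappa)=\sum_{1\le j\le C}c_j\sinh\big(\sigma(2j-1)\nu\cdot\kappa\big)\quad\text{on }\Gamma,\qquad |c_j|\le\sigma^{-C}.
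\]
Take $m=(\ell+(2j-1)\nu)/2$ and $m'=(\ell-(2j-1)\nu)/2$. These vectors are integral, and $m\cdot m'$ is a nonzero integer, so $|\sinh(\sigma m\cdot m')|\ge\sigma$. By \eqref{bracket}, a combination of these commutators sends $e_k$ to $G_{k+\ell,k}e_{k+\ell}$ for every $k\in\mathcal B$.

Summing over $\ell$ proves the claim with complex potentials. Since $G$ is real and $\mathcal B=-\mathcal B$, we may take the real part of the resulting operator. The real part of $[A_U,A_{U'}]$ is $[A_{\re U},A_{\re U'}]-[A_{\im U},A_{\im U'}]$.
\end{proof}

\subsection{Assembly of a circuit into one potential}

We encode a vector $\psi$ of $r\ge3$ qubits as a ripple on a constant background. Write
\[
\psi(x)=\sum_{s\in\{0,1\}^r}\psi_s\,\e^{\ii(s_1x_1+\dots+s_rx_r)},\qquad u_\psi(x)=2\re\big(\e^{\ii x_0}\psi(x)\big),\qquad x\in\T^{r+1}.
\]
Norms $\|\psi\|_p$ refer to the function $\psi(x)$. One more coordinate $z$ serves as a clock, so $d=r+2$. Our circuits use NOT, Hadamard, controlled-$Z$ and Toffoli gates.

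\begin{proposition}\label{prop:embed}
Let a circuit with $J$ gates on $r$ qubits be given, together with $B\ge1$ and $0<\gamma\le1$. In time $\poly(r,J,B,1/\gamma)$ one can compute
\begin{itemize}
\item positive numbers $\sigma,h$ and $\delta\le\gamma/B^2$, and positive integers $M,n$ with $\sigma M^2(r+1)\le1$;
\item a band-limited potential $V$ on $\T^{r+2}$, each term of which involves at most five coordinates;
\item trigonometric polynomials $0\le\chi_0,\chi_1\le C$ in $z$ with $\|\chi_i\|_2=1+\OO(\gamma\delta)$.
\end{itemize}
The quantities $1/\sigma,1/h,1/\delta,M,n,|V|_1$ are polynomially bounded, and the following holds.

Suppose the successive states $\psi^0,\dots,\psi^J$ of the circuit on some input vector satisfy $\|\psi^j\|_{12}\le B$. Then the functions
\[
f_0=\chi_0(z)\big(1+\delta u_{\psi^0}(Mx)\big),\qquad f_1=\chi_1(z)\big(1+\delta u_{\psi^J}(Mx)\big)
\]
are band-limited and satisfy $\|(I-K)f_i\|_2=\OO(\gamma\delta)$. If $\|\sqrt{\rho_0}-f_0\|_2=\OO(\gamma\delta)$, then the data are $\OO(\gamma\delta)$-regular and $\|a_n-f_1\|_K=\OO(\gamma\delta)$. In that case every band-limited $\varphi$ with $\|\varphi\|_\infty\le1$ satisfies
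\begin{equation}\label{readout}
\int\varphi\dd\rho_n=\int\varphi f_1^2+\OO(\gamma\delta).
\end{equation}
\end{proposition}

\begin{proof}
We choose parameters $\sigma_0,\delta,R,M,n$ in this order. None of the choices depends on the input vector.

\paragraph{Step 1: A time-dependent potential.}
We first work on $\T^{r+1}$ with the parameter $\sigma_0=c\gamma/(rB)$, where $c$ is a small constant. Write $K_0,H^0,A^0$ for the corresponding operators. All functions in Steps 1 and 2 have degree at most $C$ in each coordinate. On such functions Bernstein's inequality gives $\|\Delta f\|_p\le Cr\|f\|_p$. Hence $K_0^{\pm1/2}=I+\OO(\sigma_0r)$ in every $L^p$.

Pad the $j$-th gate $\mathsf g$ to three qubits. It is an involution, so $\mathsf g=\e^{\mathfrak g}$ with $\mathfrak g=\ii\pi(I-\mathsf g)/2$. Consider $x_0$ and the three coordinates of the gate. Let $G$ act as $\mathfrak g$ on the modes $(1,s)$ with $s\in\{0,1\}^3$, as $\bar{\mathfrak g}$ on the modes $-(1,s)$, and as zero on all other modes. Then $G$ is real and skew-Hermitian, $G1=0$, and $Gu_\psi=u_{\mathfrak g\psi}$.

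Take $U_\alpha,U'_\alpha$ from Lemma~\ref{lem:span}, indexed by $\alpha=1,2,\dots$. Their generators act on these four coordinates only. On our functions they have $L^p$ norms at most $\sigma_0^{-C}$, because each Fourier matrix unit in four coordinates is an $L^p$ contraction.

Fix a smooth function $b$ with compact support in $(0,1)$ and $\int b^2=1$. We run the gate for $0\le s\le1$. Define
\[
\psi(s)=\exp\Big(\mathfrak g\int_0^sb^2\Big)\psi^{j-1},\qquad \bar\phi_s=1+\delta u_{\psi(s)},
\]
so that $\partial_s\bar\phi=b^2\sum_\alpha[A^0_{U_\alpha},A^0_{U'_\alpha}]\bar\phi$ exactly. With $\omega=\delta^{-5}$, let
\[
V_s=b(s)\sum_\alpha\sqrt{2\alpha\omega}\,\big(U_\alpha\sin\alpha\omega s+U'_\alpha\cos\alpha\omega s\big).
\]
Write $A^0_{V_s}=\omega^{1/2}F(s,\omega s)$, where $F(s,\vartheta)$ is $2\pi$-periodic in $\vartheta$. Let $F_1$ be the mean-zero antiderivative of $F$ in $\vartheta$. The $\vartheta$-average of $FF_1$ equals $b^2\sum_\alpha[A^0_{U_\alpha},A^0_{U'_\alpha}]$. Let $F_2$ be the mean-zero antiderivative of $FF_1$ minus this average, and set
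\[
\phi_s=\big(I+\omega^{-1/2}F_1(s,\omega s)+\omega^{-1}F_2(s,\omega s)\big)\bar\phi_s .
\]
In $\partial_s\phi-A^0_{V_s}\phi$ the terms of order $\omega^{1/2}$ and of order one cancel. For $\delta B\le1$, the remainder has $L^2$ norm at most $\sigma_0^{-C}\omega^{-1/2}$.

\paragraph{Step 2: Positivity.}
Let $y_s=K_0^{-1/2}\phi_s-1$ and
\[
w_s=1+y_s+y_s^6 .
\]
This is nonnegative, since $1+y+y^6\ge0$ for every real $y$. The hypothesis on the states gives $\|\psi(s)\|_{12}\le CB$. Hence $\|y_s\|_{12}\le\sigma_0^{-C}\delta B$ and $\|\partial_sy_s\|_{12}\le\sigma_0^{-C}\omega^{1/2}$. By H\"older's inequality,
\[
\|\partial_sw-H^0_{V_s}w\|_2\le\sigma_0^{-C}\big(\omega^{-1/2}+(\delta B)^5\omega^{1/2}\big)\le2\sigma_0^{-C}B^5\delta^{5/2}.
\]
Concatenate the $J$ gates and rescale the total time to $[0,1]$. This multiplies the potential and the residual by $J$. The curves remain smooth, since $b$ vanishes near the endpoints. Extend $V_s$ by zero and $w_s$ by constants outside $[0,1]$.

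Because $5/2>2$, we can choose an inverse polynomial $\delta\le c\gamma/B^2$ such that
\begin{equation}\label{res}
\sup_s\|\partial_sw-H^0_{V_s}w\|_2\le(\gamma\delta)^2 .
\end{equation}
The correctors $F_1,F_2$ vanish at the endpoints. So $w_0$ and $w_1$ differ in $L^2$ from $1+\delta u_{\psi^0}$ and $1+\delta u_{\psi^J}$ by at most $C\delta\sigma_0rB+C(\delta B)^6=\OO(\gamma\delta)$.

\paragraph{Step 3: The clock.}
For $0<z<\pi$ let $\tau(z)=\log\tan(z/2)$, so that $\tau'(z)\sin z=1$. Fix a smooth $\zeta\ge0$ with compact support in $(-1,0)$ and $\int\zeta^2=2\pi$. For $0\le s\le2$ define
\[
\Xi_s(z)=\frac{\zeta(\tau(z)-s)}{\sqrt{\sin z}},\qquad W_s(z,x)=\Xi_s(z)\,w_{\tau(z)}(x),\qquad U(z,x)=V_{\tau(z)}(x).
\]
These functions vanish for $z$ outside a fixed compact subset of $(0,\pi)$, and we extend them by zero. We have $\|\Xi_s\|_2=1$, $W_0=\Xi_0w_0$ and $W_2=\Xi_2w_1$. Direct differentiation gives
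\begin{equation}\label{clock}
\Big(\partial_s+\sin z\,\partial_z+\tfrac12\cos z-H^0_{U(z,\cdot)}\Big)W_s=\Xi_s\,\big(\partial_\tau w_\tau-H^0_{V_\tau}w_\tau\big)\big|_{\tau=\tau(z)} .
\end{equation}
By \eqref{res}, this has $L^2$ norm at most $(\gamma\delta)^2$.

Replace $W$ and $U$ by their Fej\'er means of order $R$ in $z$. Let $\chi_0,\chi_1$ be the Fej\'er means of $\Xi_0,\Xi_2$. Taking Fej\'er means preserves nonnegativity and commutes with derivatives. It changes a Lipschitz function by $\OO(R^{-1}\log R)$ times its Lipschitz constant. The derivatives of $W$ in $(s,z)$ up to order two are polynomially bounded in $L^2(\T^{r+1})$, and $|\partial_zU(z,\cdot)|_1$ is polynomially bounded. So for a polynomial $R$, the left side of \eqref{clock} stays $\OO((\gamma\delta)^2)$ and $\|\chi_i\|_2=1+\OO(\gamma\delta)$.

Now put $\sigma=\sigma_0/M^2$ and
\[
V(z,x)=\frac{\cos z}{2\sigma}+U(z,Mx).
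\]
On functions of $(z,Mx)$, the operator $K$ acts as $\e^{\sigma\partial_z^2}\otimes K_0$. On $z$-frequencies up to $2R$ we have $\e^{\pm\sigma\partial_z^2}=I+\OO(\sigma R^2)$, and
\[
H_{\cos z/(2\sigma)}\,\e^{\ii kz}=\frac1{4\sigma}\sum_\pm\big(1-\e^{\sigma(1\pm2k)}\big)\e^{\ii(k\pm1)z}
=-\big(\sin z\,\partial_z+\tfrac12\cos z\big)\e^{\ii kz}+\OO(\sigma R^2).
\]
Hence $(\partial_s-H_V)[W_s(z,Mx)]$ differs from the left side of \eqref{clock}, evaluated at $(z,Mx)$, by at most $\sigma R^2$ times a polynomial factor independent of $M$. For a polynomial $M$, the nonnegative curve $W_s(z,Mx)$ thus has residual $\OO((\gamma\delta)^2)$ on $[0,2]$. Its endpoints are within $\OO(\gamma\delta)$ of $f_0$ and $f_1$.

For such $M$ the functions $V,f_0,f_1$ are band-limited, and
\[
\|(I-K)f_i\|_2\le C\sigma R^2+C\delta\sigma_0rB=\OO(\gamma\delta).
\]
Each term of $V$ involves only $z$, $x_0$ and three further coordinates. There are $\OO(JR)$ terms, and their coefficients are computed by interpolation and one-dimensional quadrature. By \eqref{E1}, inverse polynomial precision is enough.

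\paragraph{Step 4: The proximal steps.}
Take $h=2/n$. Then $L=\max\{1,2|V|_1\}$ and $\theta=2|V|_1/n$, so a polynomial $n$ gives $L\theta^{1/4}\le(\gamma\delta)^2$. Together with Step 3, this verifies (A1)--(A3). Theorem~\ref{thm:compare} yields $\|a_n-f_1\|_K=\OO(\gamma\delta)$. Finally,
\[
\int\varphi\dd\rho_n-\int\varphi f_1Kf_1=(\varphi a_n,a_n-f_1)_K+\langle a_n-f_1,\varphi Kf_1\rangle .
\]
Here $\|\varphi a_n\|_K\le1$, because $a_n\ge0$ and $\mathsf p\ge0$. The function $\varphi Kf_1$ has frequencies with $\sigma|m|^2\le4$, so $\|K^{-1/2}(\varphi Kf_1)\|_2\le C$. Both terms are therefore $\OO(\gamma\delta)$. Replacing $Kf_1$ by $f_1$ proves \eqref{readout}.
\end{proof}

\subsection{BQP-completeness}

A general state can have exponentially large $L^{12}$ norm. We avoid this by keeping the frequencies in a lacunary set in the sense of \cite{Rudin}.

\begin{lemma}\label{lem:flat}
Every circuit $Q$ can be converted in polynomial time into a circuit $Q'$ such that $\langle0|Q'|0\rangle=\langle0|Q|0\rangle$ and all successive states of $Q'$ on input $|0\rangle$ satisfy $\|\psi^j\|_{12}\le5$.
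\end{lemma}

\begin{proof}
For every set $I$ of two or three qubits, add an ancilla holding $s_I=\prod_{i\in I}s_i$. To apply a gate to a set $I_0$ of at most three qubits, first erase the ancillas with $I\cap I_0\ne\emptyset$ by Toffoli gates, starting with the cubic ones. Then apply the gate and recompute these ancillas. The amplitude at zero is preserved.

At every stage, the state is supported on strings $k(s)$ that contain $s$ and all $s_I$ with $I\cap I_0=\emptyset$. Split it into at most eight orthogonal parts according to the restriction of $s$ to $I_0$. Within one part, suppose that
\[
k(s^1)+\dots+k(s^6)=k(\tilde s^1)+\dots+k(\tilde s^6).
\]
Then the signed measure $\sum_i(\delta_{s^i}-\delta_{\tilde s^i})$ annihilates all polynomials of degree at most three. Its support has at most twelve points. If the support were nonempty, we could isolate one of its points by fixing at most three coordinates, each time splitting the remaining points and keeping the smaller side. The corresponding indicator has degree at most three, a contradiction. So the two multisets are equal.

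It follows that each part $f$ satisfies $\|f\|_{12}^{12}=\|f^6\|_2^2\le6!\,\|f\|_2^{12}$. Hence $\|\psi^j\|_{12}\le\sqrt8\,(6!)^{1/12}<5$.
\end{proof}

Fix a constant $C_0$ larger than the error constant in Theorem~\ref{thm:alg}, and consider the following promise problem. The input consists of $n$ and $1/\varepsilon$ in unary, rational numbers $\sigma,h,b$, and the Fourier coefficients of trigonometric polynomials $V,\varphi$ and $u_0\ge0$. Put $\rho_0=u_0^2/\|u_0\|_2^2$. It is promised that the data are $\varepsilon$-regular and that $\varphi$ is band-limited with $|\varphi|_1\le1$. The task is to distinguish
\[
\int\varphi\dd\rho_n\ge b+C_0\varepsilon\qquad\text{from}\qquad\int\varphi\dd\rho_n\le b-C_0\varepsilon .
\]

\begin{theorem}[BQP-completeness]\label{thm:bqp}
This problem is complete for promise BQP under deterministic polynomial-time reductions. It remains complete when each term of $V$ involves at most five coordinates, $\rho_0$ depends on two coordinates, and $\varphi$ is a single cosine.
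\end{theorem}

\begin{proof}
The state $\sqrt{\rho_0}$ has polynomially many nonzero Fourier coefficients, and $L\le n$ by (A1). So Theorem~\ref{thm:alg} gives membership.

Hadamard and Toffoli gates are universal \cite{Shi}. It is therefore BQP-hard to distinguish $\langle0|Q|0\rangle\ge2/3$ from $\langle0|Q|0\rangle\le1/3$ for our real gate set: one runs a computation, copies and negates its answer, and undoes the computation.

Apply Lemma~\ref{lem:flat}, and then Proposition~\ref{prop:embed} with $B=5$ and a small constant $\gamma$. Take
\[
u_0=f_0=\chi_0(z)(1+2\delta\cos Mx_0),\qquad \varphi=\cos Mx_0,\qquad b=\delta .
\]
When rounding the coefficients of $u_0$, add a negligible constant to keep it nonnegative. Since $\|f_0\|_2=1+\OO(\gamma\delta)$, the data are $\varepsilon$-regular with $\varepsilon=\OO(\gamma\delta)$. By \eqref{readout},
\[
\int\varphi\dd\rho_n=2\delta\int\cos x_0\;u_{\psi^J}(x)+\OO(\gamma\delta)=2\delta\langle0|Q|0\rangle+\OO(\gamma\delta).
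\]
For small $\gamma$, the two cases lie on opposite sides of $b$, at distance at least $C_0\varepsilon$ from it.
\end{proof}

\subsection{The classical query complexity}

We now give $\rho_0$ and $\varphi$ by value oracles. A classical algorithm may query exact values at arbitrary points and may draw samples from $\rho_0$. Each sample counts as a query.

\begin{theorem}[Exponential separation]\label{thm:oracle}
For every large even $d$ there are $V,\sigma,h$ and $n=\poly(d)$, computable in time $\poly(d)$, an accuracy $\varepsilon_d\ge1/\poly(d)$, and a class of pairs $(\rho_0,\varphi)$ with the following properties. Each pair has $\rho_0\le C$ and $|\varphi|\le1$, and gives $\varepsilon_d$-regular data. On this class, to estimate $\int\varphi\dd\rho_n$ to within $\varepsilon_d$ with probability at least $2/3$,
\begin{enumerate}
\item[(i)] a quantum algorithm needs only $\poly(d)$ queries and gates;
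\item[(ii)] every classical randomized algorithm needs more than $2^{d/10}$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The inputs.}
Let $r=d-2$, and let $Z$ apply controlled-$Z$ gates to $r/2$ disjoint pairs of qubits. Use Proposition~\ref{prop:embed} for this circuit with $B=2r$ and $\gamma=c/r$, where $c$ is a small constant.

Let $\psi$ have independent centered complex Gaussian entries of variance $2^{-r}$. In the {\it correlated} case put $\psi'=Z\psi$. In the {\it independent} case let $\psi'$ be an independent copy of $\psi$. With probability $1-o(1)$, the number $\re\langle\psi'|Z|\psi\rangle$ is within $1/10$ of one in the first case and of zero in the second.

The vector $\psi'$ and all successive states of the circuit on $\psi$ have the law of $\psi$, and $\Pr(|\psi(x)|>r)=\e^{-r^2}$. By Bernstein's inequality, $\|\psi\|_\infty$ is at most twice the maximum of $|\psi|$ over a grid of $(7r)^r$ points. So with probability $1-o(1)$ all these states have sup norm at most $2r$. In that event $|u_\psi|,|u_{\psi'}|\le4r$.

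Divide $\T^{r+1}$ into $N^{r+1}$ equal cubes, where $N$ is an even integer of order $r^2/(\gamma\delta)$. We take $N$ large enough that, in the event above, $u_\psi$ and $u_{\psi'}$ vary by at most $\gamma\delta$ on each cube. On each cube with $0\le x_0<\pi$, define $g$ as the value of $u_\psi$ at the center plus independent Gaussian noise of standard deviation $\nu=\gamma\delta/(rN)$. Extend $g$ so that it changes sign under $x_0\mapsto x_0+\pi$, as $u_\psi$ does. Define $g'$ from $u_{\psi'}$ in the same way, with fresh noise. With probability $1-o(1)$, both $\|g-u_\psi\|_\infty$ and $\|g'-u_{\psi'}\|_\infty$ are at most $2\gamma\delta$.

Let $[\cdot]$ denote clipping to $[-1,1]$, and set
\[
\rho_0=\frac{\chi_0(z)^2}{\|\chi_0\|_2^2}\big(1+[2\delta g(Mx)]\big),\qquad \varphi=\Big[\frac{g'(Mx)}{8r}\Big].
\]
By the sign symmetry, $\rho_0$ is a probability density. Our class consists of the outcomes, in either case, for which all the above events hold.

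On this class, $\|\sqrt{\rho_0}-f_0\|_\infty=\OO(\gamma\delta)$. Also, $\varphi$ is uniformly within $\gamma\delta$ of the band-limited function $\varphi_0=u_{\psi'}(Mx)/(8r)$. By \eqref{readout},
\begin{equation}\label{signal}
\int\varphi\dd\rho_n=\int\varphi_0f_1^2+\OO(\gamma\delta)=\frac{\delta}{2r}\re\langle\psi'|Z|\psi\rangle+\OO(\gamma\delta).
\end{equation}
Put $\varepsilon_d=\delta/(8r)$. For small $c$ the data are $\varepsilon_d$-regular, and an estimate to within $\varepsilon_d$ distinguishes the two cases.

\textbf{Part (i).}
Choose a grid with $\poly(d)$ points per coordinate on which products of three band-limited functions are integrated exactly. Since $\rho_0\le C$, a controlled rotation and post-selection prepare the grid values of $\sqrt{\rho_0}$ with $\OO(1)$ queries and constant success probability. The grid values are uniformly close to those of $f_0$. So after a quantum Fourier transform, the state is within $\OO(\gamma\delta)$ of $f_0$, and hence of $\sqrt{\rho_0}$.

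The circuit of Theorem~\ref{thm:alg} maps it to within $\OO(\gamma\delta)$ of $K^{1/2}a_n$, and hence of $f_1$. Transform back to a grid, measure, and query $\varphi$. The result has mean $\int\varphi_0f_1^2+\OO(\gamma\delta)$. By \eqref{signal}, averaging $\OO((\gamma\delta)^{-2})$ runs gives the estimate.

\textbf{Part (ii).}
Collect the values of $g$ and $g'$ on the cubes with $0\le x_0<\pi$ into one centered Gaussian vector. A value query can be answered by reading one entry. So can a request for a sample. To do this, draw $z$ from its marginal and $x$ uniformly, keep $x$ with probability $(1+[2\delta g(Mx)])/2$, and otherwise shift $x_0$ by $\pi/M$.

In both cases the covariance matrix is at least $\nu^2I$. The two matrices differ only in the covariances between $g$ and $g'$. These vanish in the independent case. In the correlated case they have absolute value at most
\[
2\max_x\Big|2^{-r}\sum_sZ_{ss}\e^{\ii s\cdot x}\Big|
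=2\Big(\max_{x_1,x_2}\tfrac14\big|1+\e^{\ii x_1}+\e^{\ii x_2}(1-\e^{\ii x_1})\big|\Big)^{r/2}\le2^{1-r/4}=:\kappa .
\]
Consider a deterministic algorithm that reads $q$ distinct entries, possibly adaptively. A sequence of answers $y$ determines which entries were read. The density of the answer sequence at $y$ is the Gaussian marginal density of those entries.

The two $q\times q$ covariance matrices differ by at most $q\kappa$ in norm. So their inverses differ by at most $q\kappa\nu^{-4}$, and their log-determinants by at most $q^2\kappa\nu^{-2}$. In both cases all answers are at most $5r$ in absolute value with probability $1-o(1)$. For such $y$ the log-likelihood ratio is $\OO(q^2r^2\kappa\nu^{-4})$.

Since $1/\nu=\poly(d)$, this is $o(1)$ when $q\le2^{d/10}$. The two laws of the answers are then at total variation distance $o(1)$. Averaging over the internal randomness gives the same conclusion for randomized algorithms, which therefore cannot distinguish the two cases.
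\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

With small steps, the regularized WPO of a potential energy is a Markov kernel that is easy to sample. After its entropic bias is removed, the iterates on regular data follow a unitary evolution, with an error bound independent of the dimension. This evolution is universal for quantum computation. Estimating expectations to inverse polynomial accuracy is then BQP-complete for explicit regular data, and it has an exponential quantum query speedup on a class of black-box data.

Several questions remain open.
\begin{itemize}
\item \textbf{Active positivity constraint.} Without (A3) the dynamics can be truly nonlinear. We do not know whether the problem then remains in BQP.
\item \textbf{Large steps and constant accuracy.} Our hard instances use polynomially many small steps and a signal of inverse polynomial size. We have not determined the complexity of a single large step, or of estimation to constant accuracy.
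\item \textbf{Potentials from applications.} Our potentials are engineered. It would be useful to know whether those arising in sampling or generative modeling show a similar separation.
\end{itemize}

\end{document}
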